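# A short proof that the joint replenishment problem can be solved to any fixed accuracy in linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wildeman, Frenk and Dekker showed that the deterministic joint replenishment problem without correction factor can be solved with an arbitrarily small deviation from the optimal value. They reported a running time linear in the number $n$ of items. We give a short proof of both parts. If the major ordering cost, the holding costs and the demand rates are positive and $0<\varepsilon<1$, then an explicit list of $O(\varepsilon^{-1/2}\log(2/\varepsilon))$ basic cycle times contains one that is optimal within a factor $1+\varepsilon$. Each entry is evaluated in $O(n)$ operations on real numbers. The proof uses no relaxation, no Lipschitz constant, and no prior estimate of the optimal cycle time or cost. Among lists chosen without knowledge of the minor ordering costs, ours has the smallest possible order of length as $\varepsilon\to0$.

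*Keywords:* Inventory; Joint replenishment; Approximation scheme; Linear time

## 1. Introduction

Items bought from one supplier often share a fixed charge per order, the major ordering cost, while each item in the order adds a minor ordering cost of its own. A common way to coordinate such items is to choose a basic cycle time and to order every item at a fixed integer multiple of it. The joint replenishment problem asks for the basic cycle time and the multiples that minimise the average ordering and holding costs.

Goyal [2] and Van Eijs [9] solve the problem by enumeration between bounds on the optimal basic cycle time. Kaspi and Rosenblatt [3] try only a number of equidistant values, without a guarantee. The main result of Wildeman, Frenk and Dekker [10] is a procedure that guarantees any prescribed deviation from the optimal value and whose running time grows linearly in the number of items. They solve a convex relaxation, derive from it an interval containing an optimal cycle time, compute a Lipschitz constant on that interval, and apply a Lipschitz-optimisation algorithm. The number of steps depends on the data, and the linear growth is supported by experiments.

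Worst-case guarantees are also known. Lu and Posner [4] give a fully polynomial-time approximation scheme for the related one-warehouse multi-retailer system, with an effort linear in $1/\sqrt\varepsilon$. Schulz and Telha [6] modify the procedure of [10] into such a scheme for the present problem. Segev [7,8] develops approximation algorithms for joint replenishment in continuous time, including the evenly spaced policies considered here. The existence of an approximation scheme is therefore not new.

Our contribution is a shorter argument. The arguments known to us begin by locating an optimal cycle time or by estimating the optimal cost, and we show that this stage can be dropped. We centre a geometric grid at a cycle time $T_0$ that ignores the minor ordering costs altogether. A policy whose cycle time lies within the range of the grid is stretched to the next grid point. A policy whose cycle time lies outside it is so expensive that rounding it to $T_0$ hardly changes its cost. These two observations prove the guarantee, and the linear running time follows because the size of the grid depends only on $\varepsilon$.

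Section 2 states the model and Section 3 contains two elementary lemmas. The main theorem is proved in Section 4, where the ideas taken from earlier work are also identified. Section 5 concerns the size of the grid, and Section 6 concludes.

## 2. Problem formulation

The model is that of [10]: demand rates are constant, replenishment is instantaneous, shortages are excluded and the horizon is infinite. We use the following notation:

- $S>0$: major ordering cost;
- $s_i\ge0$: minor ordering cost of item $i$, for $i=1,\dots,n$;
- $D_i>0$ and $h_i>0$: demand rate and unit holding cost rate of item $i$;
- $T>0$: basic cycle time;
- $k_i\in\mathbb N=\{1,2,\dots\}$: number of basic cycles between two orders of item $i$.

Write $H_i=h_iD_i/2$ and $H=\sum_iH_i$. The average cost of the policy $(T,k)$, with $k=(k_1,\dots,k_n)$, is

$$C(T,k)=\frac ST+\sum_{i=1}^n\Phi_i(k_iT),\qquad\text{where}\quad \Phi_i(y)=\frac{s_i}{y}+H_i\,y .$$

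The major cost is charged in every basic cycle, so there is no correction factor for cycles in which nothing is ordered. The problem is

$$(P)\qquad v(P)=\inf\{C(T,k):\ T>0,\ k\in\mathbb N^n\}.$$

In running times we count each arithmetic operation, comparison, square root and rounding to an integer as one step. These are the operations that [10] uses to evaluate the objective function.

## 3. Analysis of problem (P)

Let $f(T)=\inf\{C(T,k):k\in\mathbb N^n\}$ be the least cost for a given basic cycle time. As is well known, this quantity is easy to compute.

**Lemma 1.** *For each $T>0$, the value $f(T)$ and a vector $k$ attaining it can be found in $O(n)$ steps.*

**Proof.** Each $k_i$ can be chosen separately. The function $\Phi_i$ decreases to the left of $x_i=\sqrt{s_i/H_i}$ and increases to the right of it. Hence a best $k_i$ is $\max\{1,\lfloor x_i/T\rfloor\}$ or $\lfloor x_i/T\rfloor+1$, and it suffices to compare these two. □

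The centre of our grid will be

$$T_0=\sqrt{S/H},\qquad\text{for which}\quad S/T_0=HT_0=\sqrt{SH}. \tag{1}$$

Any policy can be moved to this cycle time for an extra cost that does not depend on the policy.

**Lemma 2.** *For all $T>0$ and all real $k_1,\dots,k_n\ge1$ we have $f(T_0)\le C(T,k)+2\sqrt{SH}$.*

**Proof.** Round each $k_iT$ up to the nearest multiple of $T_0$. The term $s_i/y$ of $\Phi_i$ does not increase, and the term $H_iy$ increases by at most $H_iT_0$. The new major cost is $S/T_0$. The total therefore rises by at most $HT_0+S/T_0=2\sqrt{SH}$. □

## 4. Solving problem (P)

### 4.1. A grid of basic cycle times

Given $0<\varepsilon<1$, put

$$q=1+\sqrt{2\varepsilon},\qquad m=\lceil\log_q(1/\varepsilon)\rceil,\qquad T_j=q^jT_0\quad(j=-m,\dots,m). \tag{2}$$

Thus $T_{-m}\le\varepsilon T_0$ and $T_m\ge T_0/\varepsilon$.

**Theorem 1.** *For every instance of $(P)$ as in Section 2 and every $0<\varepsilon<1$,*

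$$\min_{-m\le j\le m}f(T_j)\le(1+\varepsilon)\,v(P).$$

*Consequently, a policy of cost at most $(1+\varepsilon)v(P)$ can be found in $O(n\,\varepsilon^{-1/2}\log(2/\varepsilon))$ steps, with an absolute implied constant.*

**Proof.** Fix $k\in\mathbb N^n$. As a function of the cycle time $t$, its cost is $C(t,k)=A/t+Bt$, where

$$A=S+\sum_i s_i/k_i\ge S,\qquad B=\sum_iH_ik_i\ge H .$$

The minimum $c$ of this function is attained at $T=\sqrt{A/B}$, where $A/T=BT=c/2$. Since $v(P)$ is the infimum of $c$ over all $k$, it suffices to find a $j$ with $f(T_j)\le(1+\varepsilon)c$.

If $T_{-m}\le T\le T_m$, then some $T_j$ equals $\lambda T$ with $1\le\lambda\le q$. Keeping the same $k$, we obtain

$$f(T_j)\le\frac c2\Bigl(\lambda+\frac1\lambda\Bigr)=c\Bigl(1+\frac{(\lambda-1)^2}{2\lambda}\Bigr)\le(1+\varepsilon)c .$$

Otherwise $T<\varepsilon T_0$ or $T>T_0/\varepsilon$. In either case (1) gives

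$$c/2\ge\max\{S/T,\ HT\}>\sqrt{SH}/\varepsilon ,$$

and so Lemma 2 yields $f(T_0)\le c+2\sqrt{SH}\le(1+\varepsilon)c$.

Finally, $\ln q\ge(q-1)/q\ge\sqrt\varepsilon/2$, so that $m\le1+2\varepsilon^{-1/2}\ln(1/\varepsilon)$. By Lemma 1, each of the $2m+1$ grid points takes $O(n)$ steps. □

### 4.2. Other measures of the deviation

In [10] the deviation is prescribed either as an absolute amount or, in the experiments, as a fraction of $v(R)$. Here $v(R)$ is the infimum of $C(T,k)$ over $T>0$ and *real* $k_i\ge1$. Theorem 1 covers both forms, and $v(R)$ need not be computed.

**Corollary 1.** *Let $\delta>0$ and $0<\eta<1$. The best grid policy costs at most $v(P)+\delta$ if $\varepsilon=\min\{1/2,\ \delta/f(T_0)\}$, and at most $v(P)+\eta\,v(R)$ if $\varepsilon=\eta/2$.*

**Proof.** For real $k_i\ge1$ we have $C(T,k)\ge S/T+HT\ge2\sqrt{SH}$. Lemma 2 therefore gives $v(P)\le f(T_0)\le2v(R)$. The deviation in Theorem 1 is at most $\varepsilon v(P)\le\varepsilon f(T_0)\le2\varepsilon v(R)$, and both claims follow. □

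For completeness we recall the supplementary bound of [10] for the problem $(P_c)$ with the correction factor of Dagpunar [1]. In that problem $S/T$ is multiplied by the density $\Delta(k)$ of the integers divisible by at least one $k_i$. If $\kappa=\min_ik_i$, then $1/\kappa\le\Delta(k)\le1$, so the corrected cost of $(T,k)$ lies between $C(\kappa T,k/\kappa)$ and $C(T,k)$. Hence $v(R)\le v(P_c)\le v(P)$. This is essentially the argument of [10]. As in that paper, no arbitrarily accurate solution of $(P_c)$ is claimed.

*Relation with earlier approaches*

The tools used above are standard:

- Lemma 1 is a less explicit form of the first lemma of [10], and rounding cycles up to multiples of a base period is a familiar device.
- The factor $(\lambda+1/\lambda)/2$ is the classical sensitivity formula of the economic order quantity model. It also underlies the analysis of Roundy [5].
- The dependence on $1/\sqrt\varepsilon$ goes back at least to Lu and Posner [4].
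- The closest results are those of Schulz and Telha [6] and Segev [7,8]. We recall from this work the use of a geometric list of candidate cycle times. We also recall from Segev's work the idea of setting aside the case in which the major ordering cost is negligible, with the range of the list derived from an estimate of the optimal cost.

Our account of [4,6] rests on their abstracts and on recollection, and that of [7,8] on recollection, so the comparison with these papers is not line by line.

The step that we have not seen elsewhere is the choice of the centre (1), together with the second case in the proof of Theorem 1. There the one quantity $\sqrt{SH}$ bounds both the cost of a distant policy from below and the cost of rounding it from above. As a result we never need to know whether an optimal cycle time lies within the range of the grid, or even whether one exists.

### 4.3. A solution procedure for (P)

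The resulting procedure has three steps.

1. Compute $T_0$ from (1) and the grid from (2). The number $m$ is found by multiplying by $q$ until $1/\varepsilon$ is reached.
2. For each $T_j$, find the best $k$ and the value $f(T_j)$ as in Lemma 1.
3. Return the cheapest of these $2m+1$ policies.

## 5. The number of function evaluations

The number of evaluations is known before the data are seen. Table 1 gives it for the three precisions considered in [10]. The entries are computed from (2). We have run no timing experiments, and the adaptive method of [10] may need fewer evaluations on particular instances.

*Table 1. Number of evaluations of $f$, for any number of items and any data*

| $\varepsilon$ | 0.1% | 0.01% | 0.001% |
|---|---|---|---|
| $2m+1$ | 317 | 1313 | 5163 |

The grid does not depend on the minor ordering costs. For lists with this property its order of size cannot be improved, even when there is only one item.

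**Lemma 3.** *Let $n=1$, $S=H=1$ and $0<\varepsilon<1/4$. Suppose that a finite set $\mathcal T\subset(0,\infty)$ satisfies $\min_{T\in\mathcal T}f(T)\le(1+\varepsilon)v(P)$ for every $s_1>0$. Then*

$$|\mathcal T|\ge\frac{\ln(1/(4\varepsilon))}{4\sqrt{2\varepsilon}} .$$

**Proof.** Let $1<t\le1/(2\sqrt\varepsilon)$ and take $s_1=t^2-1$. Then $C(T,1)=2t\cosh(\ln T-\ln t)$, so $v(P)\le2t$. For $k\ge2$ and every $T>0$,

$$C(T,k)\ge2\sqrt{k+s_1}\ge2\sqrt{t^2+1}\ge2t\sqrt{1+4\varepsilon}>2t(1+\varepsilon).$$

Hence some $T\in\mathcal T$ satisfies $C(T,1)\le2t(1+\varepsilon)$. Since $\cosh u\ge1+u^2/2$, it follows that $|\ln T-\ln t|\le\sqrt{2\varepsilon}$. The closed intervals of length $2\sqrt{2\varepsilon}$ centred at the points $\ln T$, $T\in\mathcal T$, therefore cover $(0,\tfrac12\ln(1/(4\varepsilon))]$. Comparing lengths gives the bound. □

This lemma does not apply to methods that use the minor ordering costs to select their cycle times.

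## 6. Conclusions

For the joint replenishment problem without correction factor, the accuracy guarantee of Wildeman, Frenk and Dekker follows from stretching a policy or rounding it. Neither their relaxation and bounding interval nor Lipschitz optimisation is required. The number of cycle times to be tried depends only on the relative accuracy. For any fixed relative accuracy, the linear running time that they observed thus holds for our procedure in the worst case, counted in operations on real numbers.

## References

[1] Dagpunar, J.S., "Formulation of a multi item single supplier inventory problem", *Journal of the Operational Research Society* 33 (1982) 285–286.

[2] Goyal, S.K., "Determination of optimum packaging frequency of items jointly replenished", *Management Science* 21 (1974) 436–443.

[3] Kaspi, M., and Rosenblatt, M.J., "On the economic ordering quantity for jointly replenished items", *International Journal of Production Research* 29 (1991) 107–114.

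[4] Lu, L., and Posner, M.E., "Approximation procedures for the one-warehouse multi-retailer system", *Management Science* 40 (1994) 1305–1316.

[5] Roundy, R., "98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems", *Management Science* 31 (1985) 1416–1430.

[6] Schulz, A.S., and Telha, C., "Approximation algorithms and hardness results for the joint replenishment problem with constant demands", in: *Algorithms – ESA 2011*, Lecture Notes in Computer Science 6942, Springer, Berlin, 2011, 628–639.

[7] Segev, D., "The continuous-time joint replenishment problem: ε-optimal policies via pairwise alignment", preprint, 2023.

[8] Segev, D., "Improved approximation guarantees for joint replenishment in continuous time", preprint, 2024.

[9] Van Eijs, M.J.G., "A note on the joint replenishment problem under constant demand", *Journal of the Operational Research Society* 44 (1993) 185–191.

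[10] Wildeman, R.E., Frenk, J.B.G., and Dekker, R., "An efficient optimal solution method for the joint replenishment problem", *European Journal of Operational Research* 99 (1997) 433–444.
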